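# Packing Trees and Other Sparse Columns with Subcubic Coordination Work

Claude

*Autonomous unpublished manuscript*

**Abstract**

Routing a most profitable set of multicast requests by Steiner trees leads to a fractional packing problem whose columns are available only through an $r$-approximate block solver. For packing problems with $m$ constraints, Saad, Terlaky, Vannelli and Zhang obtained the ratio $(1-\varepsilon)/r$ with $O(m\varepsilon^{-2}\ln m)$ solver calls. Cutting plane methods need far fewer calls at high accuracy, but the published bounds on their work outside the solver are at least cubic in $m$. We attain the same ratio with $O(m\ln(2/\varepsilon))$ calls and go below the cubic bound for sparse columns. If every returned column has at most $s$ nonzero entries, the work outside the solver is $\tilde O(m^2s+m^{2.53})$ for a deterministic algorithm. It is $\tilde O(m^2s+m^{2.46}s^{1/3})$ for a randomized algorithm that succeeds with high probability. Work is counted in exact real arithmetic operations, and $\tilde O$ hides powers of $\ln(m/\varepsilon)$. We apply these results to Steiner tree packing and to multicast routing with wavelength assignment.

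## 1 Introduction

A multicast session delivers the same data to a group of users along a tree that connects them. When many sessions compete for links of limited bandwidth, the operator must choose which sessions to serve and which trees to use. Maximizing the total weight of the served sessions is the *Steiner tree packing* problem. The case of one terminal set was studied by Jain, Mahdian and Salavatipour [9] and by Lau [13]. Saad, Terlaky, Vannelli and Zhang [19] treated arbitrary collections of terminal sets.

The linear relaxation is a *fractional packing problem* with exponentially many columns, and finding a cheapest column is $\mathcal{NP}$-hard. An algorithm therefore sends prices to an approximate *block solver* and combines the columns that it receives. Its *coordination complexity* is the number of solver calls. We call the number of operations performed outside the solver its *coordination work*.

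The main theorem of [19] extends the method of Garg and Könemann [8]. For $m$ constraints and an $r$-approximate solver, it gives the ratio $(1-\varepsilon)/r$ with $O(m\varepsilon^{-2}\ln m)$ calls. Related methods for resource sharing and block constraints appear in [10, 12, 17]. Their call counts also grow polynomially in $1/\varepsilon$. The recent algorithm of Diakonikolas and Kornowski [7] needs products with the whole constraint matrix, which are not available here.

A logarithmic dependence on $1/\varepsilon$ is obtained by using the block solver as an approximate separation oracle [3, 9]. The cutting plane methods of Vaidya [22] and of Lee, Sidford and Wong [15] make a nearly linear number of calls. Jiang, Lee, Song and Wong [11] reduced the work to $O(m^2)$ per call, and a deterministic method with quadratic work per iteration is given in [23]. The total work is then cubic. Jiang et al. conjecture that this is optimal for general oracles, and mention sparsity as a possible way around it. Sparsity is natural in routing, since a tree often uses a small part of the network. We know of no published method that exploits it to obtain subcubic work with a nearly linear number of calls.

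Our main result, Theorem 3.2, gives such a method. Let $s$ bound the number of nonzero entries in a returned column. The following algorithms all have ratio $(1-\varepsilon)/r$, and $\tilde O$ hides powers of $\ln(m/\varepsilon)$.

| Method | Solver calls | Coordination work |
|---|---|---|
| Saad et al. [19] | $O(m\varepsilon^{-2}\ln m)$ | $\tilde O(ms\varepsilon^{-2})$ |
| Cutting planes [11, 15, 23] | $\tilde O(m)$ | $\tilde O(m^3)$ |
| This paper, deterministic | $O(m\ln(2/\varepsilon))$ | $\tilde O(m^2s+m^{2.53})$ |
| This paper, randomized | $O(m\ln(2/\varepsilon))$ | $\tilde O(m^2s+m^{2.46}s^{1/3})$ |

Our call count holds without sparsity and improves that of [19] for every $\varepsilon$. A count of this order is familiar from center-of-gravity arguments. The advance over cutting plane methods is in the work, whose exponent is below 3 whenever $s\le m^{1-\Omega(1)}$. We claim no such gain for dense columns. For coarse accuracy and a cheap solver, the algorithm of [19] remains faster. We count exact real operations, including square roots, and do not analyze bit complexity.

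Several ingredients come from earlier work. Our price update and its quadratic potential resemble the second-order perceptron [4]. Bounding a determinant through the cuts that survive goes back to Atkinson and Vaidya [1]. Delayed updates of an inverse are standard [2, 20], and random approximations of Newton steps are used for explicit linear programs in [5].

We add two ideas. The first is a cutting plane rule that needs no recentering, no leverage scores of old cuts, and only linear systems with essentially sparse right-hand sides. Delayed updates then give the exponent $2.53$, but that scheme cannot pass $5/2$ even with optimal matrix multiplication. The second is a reusable pool of Gaussian vectors. It supplies prices that may be far from the exact ones, yet nearly agree with them on every sparse cut. This gives the exponent $2.46$.

Section 2 formulates the routing problem. Section 3 presents and analyzes the packing algorithm, and Section 4 applies it to Steiner trees. Integer solutions are discussed in Section 5 and optical networks in Section 6. Section 7 concludes.

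## 2 Mathematical Programming Formulation

We use the model of [19]. An undirected connected graph $G=(V,E)$ has positive edge capacities $c_e$. There are $K$ requests $S_1,\ldots,S_K\subseteq V$ with positive weights $w_k$. Let $\mathcal T_k$ be the set of trees that connect $S_k$. The problem is

$$
\begin{array}{rll}
\max & \sum_{k}w_k\sum_{T\in\mathcal T_k}x_k(T)\\
\text{s.t.} & \sum_k\sum_{T\in\mathcal T_k:\,e\in T}x_k(T)\le c_e, & e\in E,\\
& \sum_{T\in\mathcal T_k}x_k(T)\le 1, & k=1,\ldots,K,\\
& x_k(T)\in\{0,1\}.
\end{array}\tag{1}
$$

Replacing the last condition by $x_k(T)\ge0$ gives the *fractional Steiner tree packing problem*. It has $|E|+K$ constraints. A tree with $h$ edges occurs in only $h+1\le|V|$ of them.

## 3 Approximation Algorithm for Fractional Packing Problems

Consider

$$
\mathcal{OPT}=\max\{c^Tx\mid Ax\le b,\ x\ge0\},\tag{2}
$$

where $A\ge0$ has $m\ge2$ rows and no zero column, and $b,c>0$. Given prices $y>0$, the block solver $ABS(y)$ returns an index $j$, together with $A_j$ and $c_j$, such that

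$$
A_j^Ty/c_j\le r\min_k A_k^Ty/c_k .
$$

Its answer may depend on all earlier queries. We are given an integer $s$, $2\le s\le m$, such that each returned column has at most $s$ nonzero entries. The algorithm does not need to know $r$.

Write $\mathbf e_i$ for the unit vectors, $\mathbf 1$ for their sum, and $\|g\|_C=(g^TCg)^{1/2}$. The normalized column $a_j$ has entries $A_{ij}/(b_ic_j)$. Let $\mathcal G$ be the set of vectors that differ from a multiple of $\mathbf 1$ in at most $s$ coordinates. It is a union of at most $m^s$ subspaces of dimension at most $s+1$.

For any $q\in\mathbb R^m$, the procedure $CUT(q)$ finds $g\in\mathcal G$ with $g^Tq=0$ as follows.

1. If some $q_i=0$, it returns $\mathbf e_i$.
2. Otherwise, if $q_iq_k<0$ for some $i,k$, it returns $|q_k|\mathbf e_i+|q_i|\mathbf e_k$.
3. Otherwise it calls $ABS$ with $y_i=|q_i|/b_i$, receives $j$, and returns $a_j-\theta\mathbf 1$, where $\theta=q^Ta_j/q^T\mathbf 1$.

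An optimal solution $x^*$ satisfies $\sum_jc_jx_j^*a_j\le\mathbf 1$. Hence $\mathcal{OPT}\cdot\min_j|q|^Ta_j\le|q|^T\mathbf 1$, and in the third case

$$
0<\theta\le r/\mathcal{OPT}.\tag{3}
$$

If $a_j=\theta\mathbf 1$, the single variable $x_j=1/(c_j\theta)$ gives a feasible solution of value at least $\mathcal{OPT}/r$, and we stop. From now on we assume that every cut is nonzero.

The algorithm keeps a point $p$ and a list of *items*. Item $i$ has a vector $v_i\in\mathcal G$, an integer level $l_i\ge0$ and a weight $\lambda_i$. At all times we put

$$
H=\sum_i4^{-l_i}v_iv_i^T,\qquad C=H^{-1},\qquad z_i=2^{-l_i}v_i^Tp .
$$

The parameters are

$$
\alpha=\frac1{144},\qquad \tau_l=\frac{2^l}{8(l+1)^2},\qquad N=\lceil c_0m\ln(2/\varepsilon)\rceil .
$$

Note that $\tau_l\ge8\alpha$ and $\tau_{l+1}\ge\tau_l/2$. We fix the absolute constant $c_0$ so large that, for all $\varepsilon\in(0,1)$, we have $N\ge2m$ and

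$$
\Phi:=\frac{(1+\alpha^2)^{N/(4m)}}{1+3N/m}\ge\frac6\varepsilon.\tag{4}
$$

A vector $q$ is *admissible* if

$$
|g^T(q-p)|\le\alpha\|g\|_C\quad\text{for all }g\in\mathcal G.\tag{5}
$$

In particular, $q=p$ is admissible. The algorithm is given in Table 1.

```
p = 0;  create the items v_i = e_i, l_i = 0, λ_i = 1 for i = 1,...,m;
repeat N times
   obtain an admissible vector q;
   while some item has 2^(-l_i) |v_i^T q| > τ_(l_i) do
      l_i = l_i + 1;                                  {demotion}
   g = CUT(q);  v = α g / ||g||_C;  Δ = C v;
   p = p + Δ;                                         {insertion begins}
   λ_i = λ_i - 4^(-l_i) v_i^T Δ  for every item i;
   create an item with vector v, level 0, weight 1;   {insertion ends}
end repeat
```

Table 1: The packing algorithm. The solution is read off in (7).

The first $m$ items keep $H$ positive definite. The first lemma shows that demotions are rare.

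**Lemma 3.1** *Throughout the algorithm, $|z_i|\le\frac54\tau_{l_i}$ for every item. Moreover,*

$$
\sum_{\text{demotions}}4^l/l^4\le N/10,\tag{6}
$$

*where $l\ge1$ is the level reached by the demotion. In particular, there are at most $N/7$ demotions, the sum of $2^l$ over them is at most $3N$, and no level exceeds $J=\log_2(3N)$.*

**Proof:** A demotion decreases $H$ and increases $C$ in the semidefinite order, so $q$ stays admissible. Since $4^{-l_i}v_iv_i^T\preceq H$, we have $2^{-l_i}\|v_i\|_C\le1$. Thus $z_i$ differs from $2^{-l_i}v_i^Tq$ by at most $\alpha$ throughout the while loop.

After that loop, $|z_i|\le\tau_{l_i}+\alpha$. The insertion changes $z_i$ by $2^{-l_i}v_i^TCv$, which is at most $\alpha$ in absolute value. So afterwards $|z_i|\le\tau_{l_i}+2\alpha\le\frac54\tau_{l_i}$. Before the insertion, $v^Tq=0$ and (5) give $|v^Tp|\le\alpha^2$. The new item therefore starts with $z=v^Tp+\alpha^2\in[0,2\alpha^2]$. A demotion halves $z_i$, and $\tau_{l+1}\ge\tau_l/2$. This proves the first claim.

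Let $\Psi=p^THp=\sum_iz_i^2$, which is initially zero. An insertion increases $\Psi$ by

$$
2v^Tp+\alpha^2+(v^Tp+\alpha^2)^2\le4\alpha^2 .
$$

Just before a demotion to level $l$, we have $|z_i|\ge\tau_{l-1}-\alpha\ge\frac78\tau_{l-1}$. The demotion decreases $\Psi$ by

$$
\tfrac34z_i^2\ge\tfrac12\tau_{l-1}^2=\frac{4^l}{512\,l^4}.
$$

Since $\Psi\ge0$ and $512\cdot4\alpha^2<1/10$, inequality (6) follows. The remaining claims follow from $4^l/l^4\ge3/4$ and $l^4\le21\cdot2^l$, which hold for all integers $l\ge1$. □

**Lemma 3.2** *At the end of the algorithm, $\sum_i\lambda_iv_i=\mathbf 1$, every $\lambda_i\ge1/2$, and $\det\sum_iv_iv_i^T\ge\Phi^{2m}$.*

**Proof:** The identity holds initially, and an insertion changes its left side by $-HCv+v=0$.

Put $\phi_i=\lambda_i+2^{-l_i}z_i$. This number is at least 1 when the item is created, and later insertions do not change it. A demotion from level $l$ changes it by $-\frac34\,2^{-l}z_i$. By Lemma 3.1,

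$$
\lambda_i=\phi_i-2^{-l_i}z_i\ge1-\sum_{l=0}^{l_i}\tfrac54\,2^{-l}\tau_l\ge1-\frac5{32}\cdot\frac{\pi^2}6>\frac12 .
$$

Let $D=\operatorname{diag}(4^{-l_1},\ldots,4^{-l_m})$, using the final levels. Lemma 3.1 gives $\sum_{i\le m}2^{l_i}\le m+3N$. By the inequality of arithmetic and geometric means, $\det D\ge(1+3N/m)^{-2m}$.

Number the items in order of creation, and let $F$ be the set of inserted items that are never demoted. Then $|F|\ge N/2$. For $i\in F$ put $D_i=D+\sum_{k\in F,\,k<i}v_kv_k^T$. Levels never decrease, so $D_i\preceq H$ just before item $i$ is inserted. Hence $v_i^TD_i^{-1}v_i\ge\alpha^2$. The matrix determinant lemma now gives

$$
\det\sum_iv_iv_i^T\ \ge\ \det\Big(D+\sum_{i\in F}v_iv_i^T\Big)\ \ge\ (1+\alpha^2)^{N/2}\det D\ \ge\ \Phi^{2m}.\qquad\square
$$

Let $I$ be the set of items produced by solver calls. For $i\in I$ write $v_i=\mu_i(a_{j(i)}-\theta_i\mathbf 1)$ with $\mu_i>0$. The output is

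$$
x_j=\frac1{c_j(1+X)}\sum_{i\in I:\,j(i)=j}\lambda_i\mu_i,\qquad\text{where }X=\sum_{i\in I}\lambda_i\mu_i\theta_i.\tag{7}
$$

**Theorem 3.1** *If all vectors $q$ are admissible, then (7) is feasible for (2) and has value at least $(1-\varepsilon)\mathcal{OPT}/r$.*

**Proof:** By Lemma 3.2,

$$
\sum_{i\in I}\lambda_i\mu_ia_{j(i)}+\sum_{i\notin I}\lambda_iv_i=(1+X)\mathbf 1 .
$$

All terms on the left are nonnegative, so $x$ is feasible. The same identity gives $\sum_i\lambda_i|v_{ik}|\le1+2X$ for every coordinate $k$. Since $\lambda_i\ge1/2$, each diagonal entry of $\sum_iv_iv_i^T$ is at most $(2+4X)^2$.

Hadamard's inequality, Lemma 3.2 and (4) yield $2+4X\ge\Phi\ge6/\varepsilon$. Thus $X\ge1/\varepsilon$. Finally, by (3),

$$
c^Tx=\frac{\sum_{i\in I}\lambda_i\mu_i}{1+X}\ge\frac X{1+X}\cdot\frac{\mathcal{OPT}}r\ge(1-\varepsilon)\frac{\mathcal{OPT}}r .\qquad\square
$$

We turn to the coordination work. Let $\mathcal M(n_1,n_2,n_3)$ be the cost of multiplying an $n_1\times n_2$ matrix by an $n_2\times n_3$ matrix, and let $\omega(\kappa)$ be the exponent of $\mathcal M(n,n^\kappa,n)$. This exponent is convex in $\kappa$ and is unchanged when the three dimensions are permuted [14, 16]. Le Gall and Urrutia [14, Table 3] prove

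$$
\omega(0.34)\le2.001118,\quad\omega(0.5286)\le2.057085,\quad\omega(0.65)\le2.123097,\quad\omega(0.7)\le2.154399.\tag{8}
$$

By convexity, $\omega(0.688)<2.147$.

An *update* is an insertion or a demotion. It replaces $H$ by $H+\gamma ww^T$ for some $w\in\mathcal G$ and $\gamma\in\mathbb R$. An insertion also adds a multiple of the old vector $Cw$ to $p$. There are at most $2N$ updates. We group them into *phases* of $P$ consecutive updates, where $1\le P\le m$.

**Lemma 3.3** *Apart from the solver calls and the production of the admissible vectors $q$, the algorithm can be carried out in*

$$
O\big(N^2s+NP^2+(N/P)\,\mathcal M(m,P,m)\big)
$$

*operations. At any time, $p$ can be written out in $O(mP)$ further operations.*

**Proof:** Let $\bar C,\bar p$ be the values of $C,p$ at the start of the phase. We store them explicitly and maintain

$$
C=\bar C+UBU^T,\qquad p=\bar p+U\pi .
$$

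Here $U$ has one column $\bar Cw$ for each update of the phase, and $B$ is symmetric of order at most $P$. We also store $\bar C\mathbf 1$, $U^T\mathbf 1$ and $\mathbf 1^T\bar p$.

For a new update vector $w$, append $\bar Cw$ to $U$ and pad $B$ and $\pi$ with zeros. This costs $O(ms)$, and $U^Tw$ costs $O(Ps)$. Then

$$
Cw=Uf,\qquad\text{where } f=\mathbf e_{\rm last}+BU^Tw .
$$

We obtain $w^TCw$ and $w^Tp$ without forming $Uf$. An insertion adds a multiple of $f$ to $\pi$. By the Sherman–Morrison formula, $B$ becomes $B-\gamma ff^T/(1+\gamma w^TCw)$. So an update costs $O(ms+P^2)$. Forming $C$ and $p$ at the end of the phase costs $O(\mathcal M(m,P,m))$.

In each iteration, all the products $v_i^Tq$ together cost $O(Ns)$, and they determine the demotions. We do not update the weights $\lambda_i$ explicitly. Instead we store the numbers $\phi_i$ from Lemma 3.2. The number $\phi_i$ is set or changed only when $v_i$ is the update vector, and then $v_i^Tp$ is available. The weights are recovered at the end from $\lambda_i=\phi_i-4^{-l_i}v_i^Tp$. □

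Writing out $p$ in every iteration leads to a cost per iteration of order at least $mP+m^2/P\ge m^{3/2}$. To do better, we write it out only occasionally. This requires a bound on how far it moves in between.

**Lemma 3.4** *Consider non-overlapping time intervals of the algorithm. For each one, let $p_0,H_0$ be the values at its start and $p_1$ the point at its end. The sum of $\|p_1-p_0\|_{H_0}$ over these intervals is at most $J^4N$.*

**Proof:** Fix an interval with $k$ insertions. Let $H'$ be the part of $H_0$ that comes from items not demoted in the interval. Then $H'\preceq H$ throughout the interval. Each insertion moves $p$ by $\alpha$ in the current $H$-norm, so $\|p_1-p_0\|_{H'}\le\alpha k$.

Take any other item of $H_0$, and let $l$ be its level at the end of the interval. By Lemma 3.1, $|v_i^Tp|\le4^l/6$ at both ends. Hence $|v_i^T(p_1-p_0)|\le4^l/3$. The demotion to level $l$ lies inside the interval. Therefore

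$$
\|p_1-p_0\|_{H_0}\le\alpha k+\tfrac13\sum_{\text{demotions in the interval}}4^l .
$$

By (6), the total over all intervals is at most $\alpha N+J^4N/30\le J^4N$. □

We now describe the randomized choice of $q$. Fix an integer $R\ge1$ with $R^3s\le P$, and put

$$
d=\lceil64\alpha^{-2}R^2s\ln N\rceil .
$$

Each phase is divided into *segments*. Let $p_0,H_0,C_0$ be the values at the start of the current segment, where $p_0$ is written out. The segment ends after $R$ updates or at the end of the phase. It also ends if a vector $q$ is requested while $\|p-p_0\|_{H_0}>R$. That request is then served by the next segment.

Let the columns of $W$ be the update vectors of the segment so far. Let the columns of $Q$ be a basis of their span with $Q^TC_0Q=I$. Define

$$
\Pi=C_0QQ^T,\qquad C^\perp=C_0-C_0QQ^TC_0,\qquad\delta=Q^T(p-p_0).
$$

Then $\Pi$ is a projection onto the range of $C_0W$. The matrix $C-C_0=-C_0(H-H_0)C$ is symmetric, and its range lies in that of $\Pi$. Hence $C-C_0=\Pi(C-C_0)\Pi^T$, and every step of $p$ in the segment lies in the range of $\Pi$. It follows that

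$$
C=C^\perp+C_0Q\,(Q^TCQ)\,Q^TC_0\succeq C^\perp,\qquad p-p_0=C_0Q\delta,\qquad\|\delta\|_2=\|p-p_0\|_{H_0}.\tag{9}
$$

The algorithm keeps a *pool* of random vectors, hidden from the solver, and uses it in three ways.

- **Draw.** At the start of a phase, replace the pool by $P+Rd$ independent vectors with law $\mathcal N(0,C)$. Each is formed as $C\sum_i\gamma_i2^{-l_i}v_i$ with independent standard normal $\gamma_i$.
- **Serve.** If $W$ is empty, return $q=p_0$. Otherwise let the columns of $Z$ be $d$ pool vectors not yet used in this segment. Put $\Gamma=Q^TZ$, let $u$ be the solution of $\Gamma u=\delta$ of least Euclidean norm, and return $q=p_0+Zu$. Choose a Householder matrix $O$ whose first column is parallel to $u$, or $O=I$ if $u=0$. Discard the first column of $ZO$, and keep its other $d-1$ columns in place of $Z$, marked as used.
- **Renew.** At the end of a segment, replace each pool vector $\xi$ by $(I-\Pi)\xi+C_0Q\eta$, with a fresh $\eta\sim\mathcal N(0,Q^TCQ)$. Mark all vectors as unused.

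A request that uses the pool directly follows an insertion in the same segment. So there are at most $R$ such requests per segment and at most $P$ per phase. Each one removes a single vector, and thus the pool never runs short.

**Lemma 3.5** *With probability at least $1-N^{-2}$, every vector $q$ served is admissible.*

**Proof:** Let the *history* consist of the vectors $q$, the matrices $\Gamma$ and the solver's replies so far. It determines $p$, $C$, $Q$ and $\delta$. We claim that, conditionally on the history, the following vectors are independent and have the stated laws:

- each unused pool vector, with law $\mathcal N(0,C_0)$;
- for each used pool vector $\xi$, the vector $(I-\Pi')\xi$, with law $\mathcal N(0,(I-\Pi')C_0(I-\Pi')^T)$, where $\Pi'$ is the projection at the time of use.

The claim holds after Draw. For $\xi\sim\mathcal N(0,C_0)$, the vectors $Q^T\xi\sim\mathcal N(0,I)$ and $(I-\Pi)\xi\sim\mathcal N(0,C^\perp)$ are independent, because $(I-\Pi)C_0Q=0$. So in Serve, $\Gamma$ is a standard Gaussian matrix independent of $(I-\Pi)Z$, and it has full row rank almost surely. By (9), $\Pi Zu=C_0Q\Gamma u=p-p_0$. Thus

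$$
q-p=(I-\Pi)Zu.\tag{10}
$$

Given the history and $\Gamma$, the orthogonal matrix $O$ is fixed. The columns of $(I-\Pi)ZO$ are therefore independent with law $\mathcal N(0,C^\perp)$. By (10), $q$ depends only on the first of them, which is discarded. So Serve preserves the claim. The solver's reply reveals nothing more about the pool.

In Renew, the range of $\Pi$ contains that of each earlier projection $\Pi'$ of the segment. Hence $(I-\Pi)(I-\Pi')=I-\Pi$. All the vectors $(I-\Pi)\xi$ are thus conditionally independent with law $\mathcal N(0,C^\perp)$. By (9), the renewed vectors are independent with law $\mathcal N(0,C)$. This proves the claim.

We use two standard tail bounds [6]. A standard Gaussian $k\times d$ matrix with $k\le d$ has least singular value below $\sqrt d-\sqrt k-t$ with probability at most $e^{-t^2/2}$. A standard Gaussian vector in $\mathbb R^k$ has norm above $\sqrt k+t$ with probability at most $e^{-t^2/2}$.

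Consider one request that uses the pool. The matrix $\Gamma$ has at most $R\le d/16$ rows, and $\|\delta\|_2\le R$. So $\|u\|_2\le2R/\sqrt d$, except with probability $e^{-d/32}\le N^{-4}$.

Given the history and $\Gamma$, the error $q-p$ has the law of $\|u\|_2(C^\perp)^{1/2}\zeta$ for a standard Gaussian vector $\zeta$. For each of the at most $m^s$ subspaces $\mathcal L$ that form $\mathcal G$, project $\zeta$ orthogonally onto $(C^\perp)^{1/2}\mathcal L$. Except with probability $N^{-4}$, all these projections have norm at most

$$
\sqrt{s+1}+\sqrt{2(s+4)\ln N}\le4\sqrt{s\ln N}.
$$

When both bounds hold, every $g\in\mathcal G$ satisfies

$$
|g^T(q-p)|\le\frac{8R\sqrt{s\ln N}}{\sqrt d}\,\|g\|_{C^\perp}\le\alpha\|g\|_C,
$$

where the last step uses (9). A union bound over the $N$ requests finishes the proof. □

**Theorem 3.2** *Let $\varepsilon\in(0,1)$, and let an $r$-approximate block solver for (2) return only columns with at most $s$ nonzero entries. A $(1-\varepsilon)/r$-approximate solution can be found with $O(m\ln(2/\varepsilon))$ solver calls and the following number of further exact arithmetic operations:*

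*(a) $O\big(m^2s\ln^2(2/\varepsilon)+m^{2.53}\ln(2/\varepsilon)\big)$, by a deterministic algorithm;*

*(b) $\tilde O\big(m^2s+m^{2.46}s^{1/3}\big)$, with probability at least $1-m^{-2}$, by an algorithm that draws standard normal numbers at unit cost.*

**Proof:** There are at most $N$ calls. The ratio follows from Theorem 3.1 whenever all vectors $q$ are admissible.

For (a), take $q=p$ and $P=\lceil m^{0.5286}\rceil$. By (8), each of $P^2$, $mP$ and $\mathcal M(m,P,m)/P$ is $O(m^{1.53})$. Lemma 3.3 gives the bound.

For (b), take $P=\lceil m^{0.688}\rceil$. If $s>P$, then (a) already suffices. Otherwise let $R=\lfloor(P/s)^{1/3}\rfloor$, and assume the event of Lemma 3.5. The pool has $P+Rd=\tilde O(P)$ vectors. We count the work that is not covered by Lemma 3.3.

*The basis $Q$.* Keep a copy of $B$ from the start of the segment. As in Lemma 3.3, it gives $C_0w=Uf_0$ for each update vector $w$, where only $f_0$ is computed. The matrix $U^TW$ costs $O(RPs)=O(P^2)$. This gives the new entries of $W^TC_0W$ and the vector $W^T(p-p_0)$. In $O(R^3)$ more operations we obtain a small matrix $S$ with $Q=WS$, and then $\delta$. In the same way, $Q^TCQ$ is computed at the end of the segment with $O(P^2)$ operations per column of $W$. The total is $O(NP^2)$.

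*Draw.* The sparse sums cost $\tilde O(NsP)$, and multiplying them by $C$ costs $\tilde O(m^{2.147})$. There are $O(N/P)$ phases.

*Serve.* Forming $\Gamma=S^TW^TZ$, $u$, $Zu$ and $ZO$ costs $O((m+Rs+R^2)d)=O(md)$. Since $R^3s\le P$, this is $\tilde O(mP/R)$ per request.

*Renew.* We write out $p$, form $C_0W$ from $U$ and the vectors $f_0$, and transform the pool. This takes a constant number of matrix products whose dimensions are, in some order, at most $m$, $\tilde O(P)$ and $R$. Cut the two larger dimensions into pieces of size $P$. Since $R\le P^{1/3}$, the first bound in (8) gives the cost $\tilde O(mP^{1.0012})$. By Lemma 3.4, at most $J^4N/R$ segments end because $p$ has moved too far. There are $O(N/R)$ other segments.

Together with Lemma 3.3, the work is

$$
\tilde O\Big(N^2s+N\big(P^2+m^{2.147}/P+mP^{1.0012}/R\big)\Big).
$$

The three terms in the inner parentheses are $O(m^{1.376})$, $O(m^{1.459})$ and $O(m^{1.4595}s^{1/3})$. Since $N=\tilde O(m)$, this proves (b). □

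The lemmas use only that $CUT(q)$ returns a nonzero $g\in\mathcal G$ with $g^Tq=0$. So the bounds also hold for the feasibility problem of [11] when the cuts are sparse.

**Corollary 3.1** *Let $\mathcal K\subseteq[0,1]^{m-1}$ be convex and let $\rho\in(0,1)$. Suppose that an oracle, given $x$, either confirms $x\in\mathcal K$ or returns $a\ne0$ with at most $s-1$ nonzero entries and $a^Tx'\ge a^Tx$ for all $x'\in\mathcal K$. Within the bounds of Theorem 3.2 for $\varepsilon=\rho/m$, one can find a point of $\mathcal K$ or conclude that it contains no axis-parallel cube of side $\rho$.*

**Proof:** In the third case of $CUT$, query $x=(q_1,\ldots,q_{m-1})/q_m$. Stop if $x\in\mathcal K$, and otherwise return $(a,-a^Tx)$.

Suppose that all $N$ iterations are completed, and let $\Sigma=\sum_iv_iv_i^T$. For $x'\in\mathcal K$ put $\hat x=(x',1)$. Then $v_i^T\hat x\ge0$ for all $i$, and $\sum_i\lambda_iv_i^T\hat x=\mathbf 1^T\hat x\le m$. Hence $\hat x^T\Sigma\hat x\le(2m)^2$.

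If $\mathcal K$ contained such a cube, one vertex and its neighbors would give $m$ vectors $\hat x$ with determinant $\pm\rho^{m-1}$. Hadamard's inequality would then give $\det\Sigma\le(2m/\rho)^{2m}<\Phi^{2m}$, contrary to Lemma 3.2. □

## 4 Approximation Algorithm for the Steiner Tree Packing Problem

Suppose that a minimum Steiner tree solver has ratio $r$, runs in time $\beta$, and returns trees with at most $h\ge1$ edges. One may always take $h=|V|-1$. Let $\mathcal W(M,h)$ stand for either of the bounds

$$
\tilde O(M^2h+M^{2.53})\qquad\text{and}\qquad\tilde O(M^2h+M^{2.46}h^{1/3}).
$$

The first refers to the deterministic algorithm. The second refers to the randomized one, which succeeds with probability at least $1-M^{-2}$.

**Theorem 4.1** *Let $M=|E|+K$. The fractional Steiner tree packing problem has a $(1-\varepsilon)/r$-approximation algorithm that uses $O(MK\beta\ln(2/\varepsilon))+\mathcal W(M,h)$ operations.*

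**Proof:** We use the block solver of [19]. Given edge prices $y_e$ and request prices $y_k$, compute an $r$-approximate Steiner tree $T_k$ for each request. Return the one that minimizes $(y_k+\sum_{e\in T_k}y_e)/w_k$. Since $y_k\ge0$, this block solver is $r$-approximate. It takes $O(K\beta)$ time, and its columns have at most $h+1$ nonzero entries. Now apply Theorem 3.2. □

The bound in [19, Theorem 4.1] is $O(MK\beta\varepsilon^{-2}\ln M)$. The exponent of $M$ in our coordination work is below 3 whenever $M\ge|V|^{1+\Omega(1)}$, with no assumption on the trees.

If every request has two terminals, the block problem is solved exactly by $|V|$ runs of Dijkstra's algorithm. A $(1-\varepsilon)$-approximate solution of this multicommodity flow problem is then found deterministically with $\tilde O(M^2|V|+M^{2.53})$ operations in total.

## 5 Integrality

Our fractional solution uses only $O(M\ln(2/\varepsilon))$ trees. Standard randomized rounding with alteration [18, 21] turns it into an integer solution without further solver calls.

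**Corollary 5.1** *Suppose that all capacities are integers and at least $2\varepsilon^{-2}\ln(h/\varepsilon)$. The approximate solution of Theorem 4.1 can be rounded to a feasible solution of (1) whose expected value is at least $(1-\varepsilon)^3/r$ times the optimum.*

**Proof:** Independently for each request $k$, select at most one tree, taking $T$ with probability $(1-\varepsilon)x_k(T)$. Then delete every selected tree that contains an overloaded edge.

Condition on the selection of $T$ for request $k$. The load of the other requests on an edge $e\in T$ is a sum of independent Bernoulli variables with mean at most $(1-\varepsilon)c_e$. By the Chernoff bound, it reaches $c_e$ with probability at most $\exp(-\varepsilon^2c_e/2)\le\varepsilon/h$. So $T$ is kept with probability at least $1-\varepsilon$. Linearity of expectation gives the claim. □

## 6 Multicast Routing and Wavelength Assignment in Optical Networks

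In the optical model of [19], each selected tree is also given one of $L$ wavelengths. There is a variable for each combination of request, tree and wavelength. Each pair of an edge and a wavelength has its own capacity constraint, and we take these capacities to be positive. Each request is served at most once. The number of constraints grows with $L$, while the number of nonzero entries in a column does not.

**Theorem 6.1** *Let $M=|E|L+K$. The fractional multicast routing and wavelength assignment problem has a $(1-\varepsilon)/r$-approximation algorithm that uses $O(MKL\beta\ln(2/\varepsilon))+\mathcal W(M,h)$ operations.*

**Proof:** For each request and wavelength, run the Steiner tree solver with the edge prices of that wavelength. Add the price of the request, divide by its weight, and return the best of the $KL$ candidates. This is an $r$-approximate block solver whose columns have at most $h+1$ nonzero entries. Theorem 3.2 applies. □

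## 7 Conclusion

Fractional packing with an $r$-approximate block solver admits the ratio $(1-\varepsilon)/r$ with $O(m\ln(2/\varepsilon))$ calls. When the returned columns have at most $m^{1-\Omega(1)}$ nonzero entries, the remaining arithmetic work is subcubic in $m$, up to logarithmic factors in the accuracy. For columns of polylogarithmic size, the randomized algorithm needs $\tilde O(m^{2.46})$ operations.

We do not know whether this exponent can be lowered to that of matrix multiplication, or whether a deterministic algorithm can go below $5/2$. The constants have not been optimized, and an implementation would also need an analysis of rounding errors.
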